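# A Sharp Threshold for Uniformly Optimal Robust Tests of a Center of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-sided tests for the center of an unknown symmetric distribution, based on $n$ i.i.d. observations. Let $r_n=n^{-3/4}(\log n)^{1/2}$ and $r_n\le\eta\le\varepsilon\le n^{-1/2}$. We construct a test that has level $\alpha$ within Kolmogorov distance $\eta$ of the null hypothesis, and whose power is at most $C(\eta/\varepsilon)^{1/2}$ below that of any test with level $\alpha$ within distance $\varepsilon$. The bound is uniform over all symmetric error laws and all positive shifts, and the competitor may depend on both. For $\varepsilon=o(n^{-1/2})$, a uniformly vanishing loss is possible if and only if $(\eta+r_n)/\varepsilon\to0$. In particular, up to a uniformly vanishing error, a single test is as powerful as the randomization t test, the sign test and, for continuous errors, the Wilcoxon and normal scores tests. The upper bound extends to two samples formed by fair coin tosses, with arbitrary errors.

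## 1 INTRODUCTION

Which test of location should be used when the error distribution is unknown? The classical answers rest on worst-case comparisons with the t test. The Pitman efficiency of the Wilcoxon test is at least 0.864 (Hodges and Lehmann, 1956), and that of the normal scores test is at least 1 (Chernoff and Savage, 1958). Both can still lose badly to the sign test.

Qin and Priebe (2017) proposed a new default. Their Lq-likelihood-ratio-type test (LqRT) selects $q$ by minimizing an estimated variance. In simulations with contaminated normal errors, it nearly matched the t test on clean data and beat the Wilcoxon and sign tests throughout. They left open how best to choose $q$ and the critical value under unknown contamination. Behind their proposal is a more basic question: can one test be essentially as powerful as every robust competitor, whatever the error law and the shift?

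For a fixed smooth density, this is the subject of adaptive inference (Stein, 1956; Hájek, 1962; Beran, 1974; Stone, 1975). That theory provides no sample size from which the guarantee holds for all distributions, and the known uniform results are discouraging. Adaptive estimators cannot converge uniformly (Klaassen, 1978). Even the functional $\int f^2$, which governs the power of the Wilcoxon test, cannot be estimated at a uniform rate (Ritov and Bickel, 1990).

Recent finite-sample work, which concerns estimation, either smooths the distribution or restricts its shape. For errors with finite variance $\sigma^2$, Gupta, Lee and Price (2023) attain the Fisher information of the law smoothed at scale about $\sigma n^{-1/13}$. Such smoothing can erase the features that rank tests exploit. Compton and Valiant (2025) attain two-point rates, up to logarithms, for mixtures of symmetric log-concave densities with a common center. They also show that this is impossible for general symmetric unimodal densities. Wang and Gao (2026) attain these rates up to constants for symmetric unimodal densities with monotone hazard rate.

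We show that the one-sided testing question has a positive answer, with no smoothness, moment or shape assumption beyond symmetry. Competitors are required only to keep their level in a Kolmogorov neighborhood of the null hypothesis. Its radius may be far below the sampling error $n^{-1/2}$, and we determine exactly how small it may be. The proof rests on a dichotomy. Either the sample is visibly asymmetric at a fine scale, and we reject, or the shape of its departure from the null can be learned without estimating a density.

Throughout, $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $C$ depend only on $\alpha$ and may change between lines. We identify laws with their distribution functions and write $P\psi=\int\psi\,dP$. Tests may be randomized, and $E_P\phi$ is the rejection probability of $\phi$ for an i.i.d. sample $X_1,\dots,X_n$ from $P$.

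Section 2 introduces the benchmark, and Section 3 presents the test and the main theorem. Section 4 compares it with classical tests, and Section 5 gives the lower bounds. Section 6 concludes. All proofs are in Section 7.

## 2 PRELIMINARY CONCEPTS

### 2.1 Neighborhoods and the Power Envelope

Let $\mathcal S$ be the set of all laws symmetric about zero, including discrete ones. In the model $F(\cdot-\theta)$, $F\in\mathcal S$, we test $H_0:\theta=0$ against $H_1:\theta>0$.

**Definition 1.** For $\varepsilon\ge0$, let
$$\mathcal N(\varepsilon)=\{Q:\sup_x|Q(x)-F(x)|\le\varepsilon\text{ for some }F\in\mathcal S\},$$
$$\mathcal A(\varepsilon)=\{P:\sup_x|P(x)-F(x-\theta)|\le\varepsilon\text{ for some }F\in\mathcal S,\ \theta>0\}.$$
The robust size and the power envelope are
$$\alpha_\varepsilon(\phi)=\sup_{Q\in\mathcal N(\varepsilon)}E_Q\phi,\qquad \beta_\varepsilon(P)=\sup\{E_P\phi:\alpha_\varepsilon(\phi)\le\alpha\}.$$

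The test in the definition of $\beta_\varepsilon(P)$ may depend on $P$. The set $\mathcal N(\varepsilon)$ contains every gross error model $(1-\varepsilon)F+\varepsilon G$ with $F\in\mathcal S$ and $G$ arbitrary. Contamination that is symmetric about the same center, in any proportion, already belongs to the model. Kolmogorov neighborhoods go back to Huber (1964), and Rieder (1981) studied tests of approximate symmetry.

### 2.2 Scores and Sign-Flip Tests

For $c\ge0$, let $g_c(x)=\operatorname{sign}(x)1\{|x|>c\}$, and define the asymmetry function
$$A_P(c)=Pg_c=P(c,\infty)-P(-\infty,-c).$$
The Kolmogorov distance from $Q$ to its symmetrization is $\frac12\sup|A_Q|$. Together with the triangle inequality, this gives
$$Q\in\mathcal N(\varepsilon)\iff\sup|A_Q|\le2\varepsilon.\tag{1}$$

**Definition 2.** A *score* is a function $\psi=\int g_c\,\nu(dc)$, where $\nu$ is a finite signed measure on $[0,\infty)$. Its variation is $V(\psi)=|\nu|([0,\infty))$.

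Every score is odd and satisfies
$$|\psi|\le V(\psi),\quad P\psi=\int A_P\,d\nu,\quad P\psi^2=\iint P(|X|>c\vee c')\,\nu(dc)\nu(dc').\tag{2}$$
Examples are the sign score $g_0$, Huber's score $\psi_K(x)=\max(-K,\min(K,x))$, and the normal Lq score $x\exp\{-(1-q)x^2/(2\sigma^2)\}$ with $q<1$.

The *sign-flip test* for an odd function $\psi$ rejects for large $\sum\psi(X_i)$. Its critical value comes from the conditional law of $\sum\xi_i\psi(X_i)$, where the $\xi_i$ are independent fair signs, with randomization at equality. The choice $\psi_\infty(x)=x$ gives the randomization t test.

## 3 BOUNDED-VARIATION SCORE TEST

### 3.1 Test Statistic

Let $n\ge3$ and $r_n\le\eta\le\varepsilon\le n^{-1/2}$. Put
$$\delta=\frac\eta\varepsilon,\qquad M=\log\frac1\delta,\qquad m=\lceil\delta^{1/2}n\rceil,$$
$$w=\frac M{\sqrt m},\qquad \tau=30M^{1/2}\delta^{-3/8}\eta,\qquad T=\frac M{\sqrt n\,\varepsilon}.$$
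Two constants $\delta_0$ and $C_0$, depending only on $\alpha$, are fixed in Section 7. If $\delta>\delta_0$, we set $\phi^*\equiv\alpha$. Otherwise, let $\hat P$ be the empirical law of $X_1,\dots,X_m$, and put
$$\Delta_t(c)=\hat P(c,c+t],\qquad c\ge0,\ t>0.$$

**Definition 3.** A function $D$ on $[0,\infty)$ is *$k$-regular* if $\sup|D|\le kw$, and if $|D(a)-D(b)|\le k\tau$ whenever $0\le a<b$ and $\hat P(a,b]\le14w$.

The test $\phi^*$ proceeds as follows.

Step 1: If $A_{\hat P}$ is not 6-regular, reject and stop.

Step 2: Let $\mathcal T=\{t>0:\Delta_t\text{ is 14-regular}\}$. If $\mathcal T$ is empty or $\hat P(0,\infty)<1/4$, accept and stop. Otherwise choose $\hat t\in\mathcal T$ with $\hat t\ge\frac12\sup\mathcal T$.

Step 3: Find a score $\tilde\psi$ that maximizes $\int\Delta_{\hat t}\,d\nu$ subject to $V(\psi)\le T$ and $\hat P\psi^2\le1$.

Step 4: Set $\hat\psi=\tilde\psi+\lambda g_0$, using the smallest $\lambda\ge0$ for which $\hat P\hat\psi^2=1$.

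Step 5: Apply the sign-flip test for $\hat\psi$ to $X_{m+1},\dots,X_n$, at level $\alpha-C_0\delta^{1/2}$.

These are finite computations. Regularity of $\Delta_t$ depends only on the ordering of the numbers $0$, $X_i$ and $X_i-t$, so $\mathcal T$ is a finite union of intervals and points. It is bounded when $\hat P(0,\infty)\ge1/4$, because $14w<1/4$ for small $\delta_0$. In Step 3, $\nu$ may be supported on the nonnegative numbers among $0$, $|X_i|$ and $X_i-\hat t$, which gives a finite convex program.

*Remark:* For a smooth density $f$ and small $t$, $\Delta_t/t$ estimates $f$. Step 3 then resembles minimizing the sandwich variance $E\psi^2/(E\psi')^2$. This is Qin and Priebe's criterion for $q$, applied to a ball of scores. Minimizing variance under a bound on bias is Hampel's principle (Hampel et al., 1986). Learning scores from a small subsample goes back to Hájek (1962). Counts in mirrored intervals, as in Step 1, are also used by Compton and Valiant (2025).

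### 3.2 Robust Properties

**Theorem 1.** *Let $n\ge3$ and $r_n\le\eta\le\varepsilon\le n^{-1/2}$. Then $\alpha_\eta(\phi^*)\le\alpha$, and*
$$\sup_{P\in\mathcal A(\eta)}\{\beta_\varepsilon(P)-E_P\phi^*\}\le C(\eta/\varepsilon)^{1/2}.$$

*Remark:* Both conclusions hold in finite samples and allow a fraction $\eta$ of arbitrary gross errors. By rescaling an arbitrary test $\phi$, we also obtain
$$E_P\phi\le E_P\phi^*+C(\eta/\varepsilon)^{1/2}+\big(\alpha_\varepsilon(\phi)/\alpha-1\big)_+,\qquad P\in\mathcal A(\eta).$$
Thus, when $\eta/\varepsilon$ is small, a test that is appreciably more powerful than $\phi^*$ at even one alternative must lose its level within distance $\varepsilon$ of the null.

## 4 COMPARISON WITH CLASSICAL TESTS

### 4.1 One Sample

The next result includes the t test, although that test is not robust.

**Theorem 2.** *Let $n\ge100$, $\eta=r_n$ and $\varepsilon=n^{-7/12}$. For every $P=F(\cdot-\theta)$ with $F\in\mathcal S$ and $\theta>0$,*
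$$E_P\phi^*\ge E_P\phi-Cn^{-1/12}(\log n)^{1/2}$$
*for each of the following one-sided level $\alpha$ tests $\phi$:*

1. *the sign-flip test for any score with $0<V(\psi)\le n^{1/12}(P\psi^2)^{1/2}$;*
2. *the sign-flip test for $\psi_K$, for any $K\in(0,\infty]$;*
3. *the Wilcoxon and normal scores signed-rank tests, if $F$ is continuous.*

*Moreover, if $F$ is fixed with finite Fisher information $I$, and $\theta=h/\sqrt n$ with $h>0$, then $E_P\phi^*\to\Phi(h\sqrt I-z_\alpha)$.*

*Remark:* Part 1 always covers the sign test, since $P(X\ne0)\ge1/2$. It covers the Lq score for every $(q,\sigma)$ such that $P(|\psi|\ge\frac12\sup\psi)\ge16n^{-1/6}$, even if $(q,\sigma)$ is chosen with knowledge of $P$. The last assertion says that $\phi^*$ is also efficient in the classical sense.

### 4.2 Two Samples

Suppose we observe $(S_i,Y_i)$, where the $S_i$ are independent fair signs and $Y_i=\zeta_i+\theta S_i$. The errors $\zeta_i$ are i.i.d. with an arbitrary law and are independent of the $S_i$. Encode each pair as $X_i=S_ie^{Y_i}$, which is symmetric when $\theta=0$. Let $\phi^{**}$ be the test of Section 3.1 with $\Delta_t(c)=\hat P(c,ce^t]$.

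**Theorem 3.** *Under the conditions of Theorem 1, $\alpha_\eta(\phi^{**})\le\alpha$. For every error law and every $\theta>0$, the law $P$ of $X_1$ satisfies*
$$\beta_\varepsilon(P)-E_P\phi^{**}\le C(\eta/\varepsilon)^{1/2}.$$
*With the radii of Theorem 2, the power of the one-sided Wilcoxon-Mann-Whitney test exceeds that of $\phi^{**}$ by at most $o(1)$, uniformly over continuous error laws and $\theta>0$.*

## 5 SELECTION OF THE RADII

Theorem 1 is informative when $\varepsilon$ is much larger than both $r_n$ and $\eta$. Both requirements are necessary. In the one-sample problem, define the minimax loss of power
$$R_n(\eta,\varepsilon)=\inf_{\phi:\,\alpha_\eta(\phi)\le\alpha}\ \sup_{P\in\mathcal A(0)}\{\beta_\varepsilon(P)-E_P\phi\}_+.$$

**Theorem 4.** *Let $\eta_n\ge0$ and $0<\varepsilon_n=o(n^{-1/2})$. Then*
$$R_n(\eta_n,\varepsilon_n)\to0\quad\Longleftrightarrow\quad\frac{\eta_n+n^{-3/4}(\log n)^{1/2}}{\varepsilon_n}\to0.$$
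*If $\varepsilon_n=o(r_n)$, then $R_n(\eta_n,\varepsilon_n)\to1-\alpha$.*

*Remark:* Below the threshold, no test has an asymptotically smaller worst-case loss than the test that ignores the data. The threshold $r_n$ is also the order of the uniform Bahadur-Kiefer remainder (Kiefer, 1970). Both come from fluctuations of the empirical law on intervals of mass $n^{-1/2}$.

It is not enough to require competitors to resist gross errors alone.

**Theorem 5.** *Fix $\varepsilon\in[0,1)$. Define $\beta^{\rm GE}_\varepsilon$ like $\beta_\varepsilon$, with $\mathcal N(\varepsilon)$ replaced by $\{(1-\varepsilon)F+\varepsilon G:F\in\mathcal S,\ G\text{ arbitrary}\}$. If $\alpha_0(\phi_n)\le\alpha$ for all $n$, then*
$$\liminf_n\sup_{P\in\mathcal A(0)}\{\beta^{\rm GE}_\varepsilon(P)-E_P\phi_n\}\ge1-\alpha.$$

## 6 CONCLUSION

A default test of the kind Qin and Priebe sought exists for one-sided alternatives, in a uniform asymptotic sense. It keeps their principle of minimizing an estimated variance, but searches over scores of bounded variation. For radii of smaller order than $n^{-1/2}$, Theorem 4 shows exactly when such a test can exist.

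Our constants were chosen to shorten the proofs, and we make no claim about moderate sample sizes. Nor do we claim that the exponents $1/2$ and $1/12$ in Theorems 1 and 2 are optimal. The uniform comparison in Theorem 2 concerns Lq score tests, not the LqRT statistic with estimated $q$. Practical calibration, two-sided optimality and general regression designs remain open.

## 7 APPENDIX: PROOFS

We use the Berry-Esseen, Bernstein and Pinsker inequalities, and standard facts on contiguity and local power (van der Vaart, 1998, Chapters 6, 7 and 15).

### 7.1 Auxiliary Results

In the first two lemmas, $\alpha/2\le\alpha'\le(1+\alpha)/2$.

**Lemma 1.** *Let $\psi$ be odd, with $P\psi^2=\sigma^2>0$ and $|\psi|\le L\sigma$. For $N$ observations from $P$, the level $\alpha'$ sign-flip test rejects with probability within $C(L/\sqrt N)^{1/2}$ of $\Phi(\sqrt N P\psi/\sigma-z_{\alpha'})$.*

*Proof.* Take $\sigma=1$, so that $L\ge1$. We may assume that $\rho=L/\sqrt N$ is small. By Chebyshev's inequality, $|N^{-1}\sum\psi(X_i)^2-1|\le\rho^{1/2}$ with probability at least $1-\rho$. On this event, the Berry-Esseen inequality, applied conditionally, shows that the critical value for $N^{-1/2}\sum\psi(X_i)$ is $z_{\alpha'}+O(\rho^{1/2})$.

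Let $x=\sqrt NP\psi$. If $|x|\le\rho^{-1/2}$, then $\operatorname{Var}_P\psi\in[1-\rho,1]$, and a second application of Berry-Esseen gives the claim. Otherwise, Chebyshev's inequality puts both quantities within $C\rho$ of $1\{x>0\}$. ∎

**Lemma 2.** *Let $dQ=(1+u)dP$, where $Pu=0$ and $|u|\le L\le1/2$, and put $v=(nPu^2)^{1/2}$. If a test rejects with probability at most $\alpha'$ under one of $P^n$ and $Q^n$, then under the other it rejects with probability at most*
$$\Phi(v-z_{\alpha'})+C(L^{1/2}+vL).$$

*Proof.* We may assume that $L$ is small. By Taylor expansion, $\sum\log(1+u(X_i))$ has mean $-\frac12v^2(1+O(L))$ under $P^n$ and mean $\frac12v^2(1+O(L))$ under $Q^n$. Its variance is $v^2(1+O(L))$ under both.

If $v\le L^{1/2}$, Pinsker's inequality bounds the total variation distance by $CL^{1/2}$, which suffices. Otherwise, by Berry-Esseen, the two laws of this sum are within $C(L^{1/2}+vL)$ of $N(\mp v^2/2,v^2)$ in Kolmogorov distance. The Neyman-Pearson lemma completes the proof. ∎

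In Theorems 1 to 3, the case $\delta>\delta_0$ is handled by enlarging $C$. So assume $\delta\le\delta_0$. The restrictions on the radii give $n^{-1/4}\le\delta$ and $n^{3/2}\eta^2\ge\log n$. Hence
$$T/\sqrt n\le M\delta^2,\qquad wT^2\le M^3\delta^{7/4},\qquad \sqrt n\,T\tau=30M^{3/2}\delta^{5/8}.$$
For $\delta_0$ small enough, we therefore have $T\ge M\ge1$ and
$$\eta\le\tau\le w\le wT^2\le\delta,\quad \frac{MT}{\sqrt n}\le\delta^{3/2},\quad \sqrt n\,T\tau\le\delta^{1/2},\quad \frac{m\tau^2}w\ge900\log n.\tag{3}$$

**Lemma 3.** *For every $P$, the following event $\mathcal E$ has probability at least $1-\delta$: every interval $J$ satisfies $|\hat P(J)-P(J)|\le w$, and every interval with $P(J)\le32w$ satisfies $|\hat P(J)-P(J)|\le\tau$.*

*Proof.* By the quantile transformation, it suffices to treat the uniform law on $[0,1]$. Massart's (1990) inequality states that $\Pr(\sup_x|\hat P(x)-P(x)|>y)\le2e^{-2my^2}$. So the first property fails with probability at most $2e^{-M^2/2}$.

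Take a grid of mesh at most $\tau/8$ with at most $10n$ points. By Bernstein's inequality, a grid interval of length at most $33w$ has error above $\tau/2$ with probability at most $2e^{-m\tau^2/(300w)}\le2n^{-3}$. Every interval of length at most $32w$ lies between two such intervals, the inner one possibly empty, whose lengths are within $\tau/4$ of its own. The second property thus fails with probability at most $200/n\le200\delta^4$. ∎

By (2), on $\mathcal E$ every score satisfies
$$|\hat P\psi^2-P\psi^2|\le wV(\psi)^2.\tag{4}$$
If Step 4 is reached, then $\hat Pg_0^2\ge1/4$, so $\lambda\le4$. On $\mathcal E$, it follows that
$$V(\hat\psi)\le5T,\qquad|P\hat\psi^2-1|\le25\delta.\tag{5}$$

### 7.2 Proof of Theorem 1

We repeatedly use the identity
$$A_P(a)-A_P(b)=P(a,b]-P[-b,-a),\qquad0\le a<b.\tag{6}$$

**Level.** Let $P\in\mathcal N(\eta)$ and work on $\mathcal E$. Then $|A_{\hat P}|\le2\eta+2w\le4w$. If $\hat P(a,b]\le14w$, then $P(a,b]\le15w$, and (1) and (6) give $P[-b,-a)\le19w$. Consequently,
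$$|A_{\hat P}(a)-A_{\hat P}(b)|\le4\eta+2\tau\le6\tau.$$
So Step 1 does not reject.

If Step 5 is reached, then $\sqrt n|P\hat\psi|\le10\sqrt n\,T\eta\le10\delta^{1/2}$. By (5) and Lemma 1, running that step at level $\alpha'\in[\alpha/2,\alpha]$ gives conditional rejection probability at most $\alpha'+C_1\delta^{1/2}$, where $C_1$ depends only on $\alpha$. Take $C_0=C_1+1$, and reduce $\delta_0$ so that $C_0\delta_0^{1/2}\le\alpha/2$. Lemma 3 then gives $E_P\phi^*\le\alpha$.

**Power.** Define
$$\mu=\sup\{P\psi:V(\psi)\le T,\ P\psi^2\le1\},\qquad\Lambda=\sqrt n\,\mu.$$
We prove that
$$E_P\phi^*\ge\Phi(\Lambda-z_\alpha)-C\delta^{1/2}\qquad\text{for }P\in\mathcal A(\eta).\tag{7}$$

Let $\theta$ be the shift associated with $P$, and put $s=2\theta$. A law symmetric about $\theta$ gives equal mass to $(-\infty,-c)$ and $(c+s,\infty)$. Hence
$$|A_P(c)-P(c,c+s]|\le2\eta\qquad(c\ge0).\tag{8}$$

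Work on $\mathcal E$ and suppose that Step 1 does not reject. Then $|A_P|\le8w$, so $P(c,c+s]\le10w$. It follows that
$$\sup\Delta_s\le11w,\qquad\sup|\Delta_s-A_P|\le3\tau.\tag{9}$$
If $\hat P(a,b]\le14w$, then $P(a,b]\le15w$, and (6) gives $P[-b,-a)\le31w$. The regularity of $A_{\hat P}$ now yields $|A_P(a)-A_P(b)|\le8\tau$. By (9), $|\Delta_s(a)-\Delta_s(b)|\le14\tau$, so $s\in\mathcal T$. Also $\hat P(0,\infty)\ge\frac12-\eta-w\ge\frac14$. Step 2 therefore produces $t=\hat t$ with $\kappa:=s/t\in(0,2]$.

The key point is that any two regular window functions are nearly proportional. For all $c\ge0$,
$$\int_0^t\Delta_s(c+u)\,du=\int_0^s\Delta_t(c+u)\,du,\tag{10}$$
because both sides equal $\big(\int_0^{s+t}-\int_0^s-\int_0^t\big)\hat P(-\infty,c+u]\,du$. For $0\le u\le s\vee t$, we have $\hat P(c,c+u]\le\Delta_{s\vee t}(c)\le14w$. By regularity, each integrand in (10) is within $14\tau$ of its value at $u=0$. Thus $|t\Delta_s(c)-s\Delta_t(c)|\le14\tau(s+t)$, and (9) gives
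$$\sup|A_P-\kappa\Delta_{\hat t}|\le45\tau.\tag{11}$$

The factor $\kappa$ is unknown, but it is positive, so it does not affect the maximizer in Step 3. Let $\psi$ be feasible in the definition of $\mu$. By (4), $\psi/(1+\delta)$ is feasible in Step 3. Applying (2) and (11) to this score and to $\tilde\psi$ gives
$$P\tilde\psi\ge P\psi/(1+\delta)-90T\tau.$$
Step 4 adds $\lambda A_P(0)$, which is at least $-8\eta$ by (8). So $P\hat\psi\ge\mu/(1+\delta)-98T\tau$. By (3) and (5),
$$\frac{\sqrt{n-m}\,P\hat\psi}{(P\hat\psi^2)^{1/2}}\ge(1-C\delta^{1/2})\Lambda-C\delta^{1/2}.$$
Finally, $\sup_x|\Phi((1+y)x-z_\alpha)-\Phi(x-z_\alpha)|\le C|y|$ for $|y|\le1/2$. Lemma 1, applied given the first $m$ observations, and Lemma 3 now prove (7).

**Envelope.** If $\Lambda>M$, then (7) gives $E_P\phi^*\ge1-C\delta^{1/2}$, and we are done. For $\Lambda\le M$, we construct a nearly least favorable null law, in the spirit of Huber (1965).

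Consider $P[(1-h)\psi]$, where $h$ ranges over the ball of radius $\mu$ in $L^2(P)$, and $\psi$ over the scores with $V(\psi)\le T$. Both sets are convex, and the first is weakly compact. The function is affine in each argument and weakly continuous in $h$. Under these conditions, the minimax theorem (Fan, 1953) allows $\min_h$ and $\sup_\psi$ to be interchanged.

By the definition of $\mu$, we have $P\psi\le\mu\max\{1,(P\psi^2)^{1/2}\}$. Hence
$$\min_hP[(1-h)\psi]=P\psi-\mu(P\psi^2)^{1/2}\le\mu.$$
So a single $h$ satisfies $P[(1-h)\psi]\le\mu$ for all these $\psi$. Taking $\psi=\pm Tg_c$ gives
$$|P[(1-h)g_c]|\le\mu/T\le\varepsilon\qquad(c\ge0).$$

Put $L=2M^2/(n\varepsilon)\le2\delta^{3/2}$, $h_1=h1\{|h|\le L\}$ and $u=Ph_1-h_1$. Then $Pu=0$, $|u|\le2L$ and $nPu^2\le\Lambda^2$. Define $dQ=(1+u)dP$. We have $P|h-h_1|\le\mu^2/L\le\varepsilon/2$. Since $\pm g_c$ are feasible for $\mu$, we also have $|Ph_1|\,|A_P(c)|\le\mu^2\le\varepsilon/2$. Therefore $|A_Q|\le2\varepsilon$, and $Q\in\mathcal N(\varepsilon)$ by (1).

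By Lemma 2, any test with $E_Q\phi\le\alpha$ has $E_P\phi\le\Phi(\Lambda-z_\alpha)+C\delta^{1/2}$. Together with (7), this proves the theorem. ∎

The envelope argument applies to any $P$ with $\Lambda\le M$, and it gives $Q\ll P$. When (7) also holds, rescaling shows that every test satisfies
$$E_P\phi\le E_P\phi^*+C\delta^{1/2}+(E_Q\phi/\alpha-1)_+.\tag{12}$$

### 7.3 Proof of Theorem 2

Here $\delta=n^{-1/6}(\log n)^{1/2}$ and $T=Mn^{1/12}$. By (7), we may assume $\Lambda\le M$ in parts 1 to 3.

**Part 1.** If $V(\psi)\le T(P\psi^2)^{1/2}$, then $\sqrt nP\psi/(P\psi^2)^{1/2}\le\Lambda$. Apply Lemma 1 and (7).

**Part 2.** Let $p=T^{-2}\le\delta$, and let $k$ be the smallest number with $P(|X|>k)\le p$. Then $k>0$ and $P(|X|\ge k)\ge p$. For $K\le k$, we have $V(\psi_K)=K\le T(P\psi_K^2)^{1/2}$, so the argument of part 1 applies.

Now let $K>k$. Rescale the data so that $P\psi_k^2=1$, which gives $k\le T$. Write $X_i=\theta+\zeta_i$ and $\psi_K(\theta+z)=b_K(z)+e_K(z)$, where
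$$b_K(z)=\tfrac12\{\psi_K(z+\theta)+\psi_K(z-\theta)\},\qquad e_K(z)=\tfrac12\{\psi_K(z+\theta)-\psi_K(z-\theta)\}.$$
The function $b_K$ is odd, and $e_K$ is even with values in $[0,\theta]$. Since $\psi_k$ and $\psi_K-\psi_k$ are odd and nondecreasing, $0\le b_k\le b_K$ on $[0,\infty)$. Also, $e_k(\zeta_1)=\theta$ with probability at least $1-2p$. Hence
$$(1-2p)\theta\le P\psi_k\le\mu,\qquad 1-\theta^2\le Fb_k^2\le1.\tag{13}$$
In particular, $\theta\le2M/\sqrt n$.

Let $\gamma=\delta^{1/2}$ and $Z=\sum b_K(\zeta_i)$. Let $y$ be the smallest number with $\Pr(\sum\xi_ib_K(\zeta_i)>y\mid\zeta)\le\alpha+\gamma$. It depends only on the $|\zeta_i|$, and $\Pr(Z>y)\le\alpha+\gamma$. By Chebyshev's inequality,
$$\Pr\Big(\big|\textstyle\sum\xi_ie_K(\zeta_i)\big|>\gamma\sqrt n\ \Big|\ \zeta\Big)\le\theta^2/\gamma^2<\gamma.$$
The sign-flip critical value is therefore at least $y-\gamma\sqrt n$. So rejection requires $Z\ge y-x$, where $x=n\theta+\gamma\sqrt n$.

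Put $a=(x+\gamma\sqrt n)/(nFb_k^2)$. By (3), $ak\le C\delta^{3/2}$. Independently reverse the sign of each negative $\zeta_i$ with probability $a|b_k(\zeta_i)|$. The new sample is i.i.d. with law $(1+ab_k)\,dF$, and $y$ is unchanged. Its statistic $Z'$ satisfies $Z'\ge Z+U$, where $U$ is the sum of $2|b_k(\zeta_i)|$ over the reversed indices.

We have $EU=x+\gamma\sqrt n$ and $\operatorname{Var}U\le2k\,EU\le CTM\sqrt n$. By Chebyshev's inequality and (3), $\Pr(U\le x)\le C\gamma$. Thus
$$E_P\phi\le\Pr(Z'>y)+C\gamma.$$
Apply Lemma 2 to $F$ and $u=ab_k$, with $\alpha'=\alpha+\gamma$. By (13), $v\le(1+C\gamma)\Lambda+C\gamma$. So $\Pr(Z'>y)\le\Phi(\Lambda-z_\alpha)+C\gamma$, and (7) completes this part.

**Part 3.** The law $Q$ in (12) is continuous. Generate samples from $Q$ and from its symmetrization by applying their quantile functions to the same uniform variables. Cover $[0,1]$ by consecutive cells of length $\varepsilon$. By Bernstein's inequality, with probability at least $1-C/n$, every cell contains at most $2n\varepsilon$ of these variables. On this event, the counts of the two samples in any half-line differ by at most $4n\varepsilon$.

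Let $W(j)$ and $W'(j)$ be the sums of the signs of the $j$ observations of largest absolute value in the two samples. Choose $c$ so that exactly $j$ absolute values of the first sample exceed $c$. The corresponding count $j'$ for the second sample satisfies $|j-j'|\le8n\varepsilon$ and $|W(j)-W'(j')|\le8n\varepsilon$. Hence
$$\max_j|W(j)-W'(j)|\le16n\varepsilon.\tag{14}$$

For rank scores $0=a_0\le a_1\le\dots\le a_n$, the signed-rank statistic equals $\sum_j(a_j-a_{j-1})W(n-j+1)$. The two statistics thus differ by at most $16n\varepsilon a_n$. The second has the law of $\sum a_j\xi_j$, so Berry-Esseen gives
$$E_Q\phi\le\alpha+Cn\varepsilon a_n\big(\textstyle\sum a_j^2\big)^{-1/2}+C/n.$$
Both $a_j=j$ and $a_j=\Phi^{-1}\big(\frac12+\frac j{2n+2}\big)$ satisfy $a_n(\sum a_j^2)^{-1/2}\le C(\log n/n)^{1/2}$. Now use (12).

**Efficiency.** Let $\ell=-f'/f$, where $f$ is the density of $F$. For a fixed score $\psi$, differentiability in quadratic mean gives $\sqrt nP\psi\to hF(\psi\ell)$ and $P\psi^2\to F\psi^2$. Scores are dense among the odd functions in $L^2(F)$, and $T\to\infty$. Hence $\liminf\Lambda\ge h\sqrt I$, and (7) gives the lower bound on the limiting power. The matching upper bound holds for every test with level $\alpha$ at $F$. ∎

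### 7.4 Proof of Theorem 3

The level and envelope arguments of Section 7.2 do not use the form of $\Delta_t$. In the two-sample model, with $s=2\theta$, we have $P(0,\infty)=1/2$ and $P(-\infty,-c)=P(ce^s,\infty)$. So (8) becomes $A_P(c)=P(c,ce^s]$, and (10) becomes
$$\int_0^t\Delta_s(ce^u)\,du=\int_0^s\Delta_t(ce^u)\,du.$$
With $c+u$ replaced by $ce^u$ throughout, the proofs of (7) and (12) are unchanged.

For the last claim, let $Q\in\mathcal N(\varepsilon)$ be continuous, and let $\rho_i$ be the rank of $|X_i|$. The proportion of positive signs tends to $1/2$ in probability, uniformly in $Q$. The Wilcoxon-Mann-Whitney critical value for $\sum S_i\{\rho_i-(n+1)/2\}$ is therefore $(z_\alpha+o_p(1))(n^3/12)^{1/2}$. By (14), with probability tending to one, this statistic is within $O(n^2\varepsilon)=o(n^{3/2})$ of a copy of $\sum\xi_j\{j-(n+1)/2\}$. So $E_Q\phi\to\alpha$ uniformly. Apply (12) if $\Lambda\le M$, and (7) otherwise. ∎

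### 7.5 Proof of Theorem 4

Sufficiency follows from Theorem 1 with $\eta=\eta_n\vee r_n$. If the ratio does not tend to zero, then one of the following two cases holds along a subsequence. We drop the index $n$ from the radii. Let $F_0$ have density $f_0(x)=\frac14e^{-(|x|-1)_+}$, whose Fisher information is $1/2$.

**Case 1: $\varepsilon\le Br_n$ for a constant $B>0$.** We hide a small perturbation at an unknown position. Put
$$h=288B^2,\quad\theta=\frac h{\sqrt n},\quad s=2\theta,\quad J=\Big\lfloor\frac1{2s}\Big\rfloor,\quad a=\Big(\frac{\log n}{4ns}\Big)^{1/2}.$$
Note that $a\to0$. For $1\le j\le J$, let $y_j=2(j-1)s$ and
$$u_j(x)=1\{y_j<|x|\le y_j+s\}-1\{y_j+s<|x|\le y_j+2s\}.$$
Let $F_j\in\mathcal S$ have density $(1+au_j)f_0$, and put $P_j=F_j(\cdot-\theta)$ for $0\le j\le J$.

The $u_j$ have disjoint supports, with $F_0u_j=0$ and $F_0u_j^2=s$. The chi-square divergence of $J^{-1}\sum_{j\ge1}P_j^n$ from $P_0^n$ is thus
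$$\{(1+a^2s)^n-1\}/J\le n^{1/4}/J\to0.$$
A test with level $\alpha$ at $F_0$ has power at most $\Phi(h/\sqrt2-z_\alpha)+o(1)$ at $P_0$. The same bound therefore holds at some $P_j$ with $j\ge1$.

On the other hand, $A_{P_j}(c)=F_j(c-\theta,c+\theta]$. For $\chi_j=g_{y_j+\theta}-g_{y_j+3\theta}$, we obtain
$$P_j\chi_j=as/2=6Br_n,\qquad P_j\chi_j^2\le(1+a)s/2.$$
Consider the test that rejects when the sample mean of $\chi_j$ exceeds $5Br_n$ and the sample mean of $\chi_j^2$ is at most $s$. Since $s/n=o(r_n^2)$ and $ns\to\infty$, its power at $P_j$ tends to 1 by Chebyshev's inequality.

For $Q\in\mathcal N(\varepsilon)$, (1) gives $Q\chi_j\le4Br_n$. If $Q\chi_j^2\le2s$, the first rejection condition has probability at most $2s/(nB^2r_n^2)$. Otherwise, the second has probability at most $2/(ns)$. The robust size thus tends to zero, and $\min_{j\ge1}\beta_\varepsilon(P_j)\to1$. It follows that
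$$\liminf R_n\ge1-\Phi(288B^2/\sqrt2-z_\alpha)>0.$$
If $\varepsilon=o(r_n)$, we may let $B\downarrow0$. The constant test gives $R_n\le1-\alpha$, so $R_n\to1-\alpha$.

**Case 2: $\varepsilon\ge r_n$ and $\eta\ge c\varepsilon$ for a constant $c>0$.** We show that two different shifts require different tests. Put
$$p=n\varepsilon^2\to0,\qquad\ell_0=g_1,\qquad\ell_1=p^{-1/2}(g_0-g_p),\qquad\ell=\ell_0+\ell_1.$$
Let $F\in\mathcal S$ have density $f(x)\propto\exp(-\int_0^x\ell)$. Then $f/f_0\to1$ uniformly, $F\ell_i^2\to1/2$, and eventually $\ell_0\ell_1=0$. Moreover, $\sup|\ell|/\sqrt n\to0$. Under $F^n$, the statistics $Z_i=(2/n)^{1/2}\sum_j\ell_i(X_j)$, $i=0,1$, therefore converge to independent standard normals.

For fixed $h>0$, put $\theta=h(2/n)^{1/2}$, $P_h=F(\cdot-\theta)$ and $dQ_h=(1+\theta\ell_1)dF$. The function $\log(dP_h/dF)(x)=\int_{x-\theta}^x\ell$ is bounded by $\theta/\sqrt p\to0$. It equals $\theta\ell(x)$ outside a set of length $O(\theta)$. Since $\theta/p=O(1/\log n)$, we get $nF(dP_h/dF-1-\theta\ell)^2\to0$. Taylor expansion then gives, under $F^n$,
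$$\log\frac{dP_h^n}{dF^n}=h(Z_0+Z_1)-h^2+o_p(1),\qquad\log\frac{dQ_h^n}{dF^n}=hZ_1-\frac{h^2}2+o_p(1).$$
These sequences of laws are mutually contiguous. The limiting mean of $(Z_0,Z_1)$ is $(h,h)$ under $P_h^n$ and $(0,h)$ under $Q_h^n$. Also, $\sup|A_{Q_h}|=\theta F|\ell_1|\sim h\varepsilon/\sqrt2$, so eventually $Q_c\in\mathcal N(\eta)$.

Next we bound the envelope from below. Let $\psi$ be $\sqrt2\ell_0$ or $\ell$, and fix a small $\gamma>0$. Reject when
$$\Big|\frac1n\sum\psi(X_j)^2-1\Big|\le\gamma^2\quad\text{and}\quad\frac1{\sqrt n}\sum\psi(X_j)>z_\alpha+2\sqrt n\,\varepsilon V(\psi)+\gamma.$$
This test eventually has level $\alpha$ on $\mathcal N(\varepsilon)$. Indeed, if $|Q\psi^2-1|>2\gamma^2$, the first condition has uniformly vanishing probability, by Chebyshev's inequality and $V(\psi)=o(\sqrt n)$. Otherwise, the bound $|Q\psi|\le2\varepsilon V(\psi)$ and Berry-Esseen show that the second condition eventually has probability below $\alpha$.

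For the two choices of $\psi$, the term $2\sqrt n\,\varepsilon V(\psi)$ tends to 0 and to 4, respectively. Letting $\gamma\downarrow0$ gives
$$\liminf\beta_\varepsilon(P_h)\ge\Phi\big(\max\{h,\sqrt2h-4\}-z_\alpha\big).\tag{15}$$

Suppose that tests $\phi_n$ with $\alpha_\eta(\phi_n)\le\alpha$ have vanishing worst-case loss. Then $E_{Q_c}\phi_n\le\alpha$, and (15) gives $E_{P_c}\phi_n\ge\Phi(c-z_\alpha)-o(1)$. Put
$$L_n=\frac{dP_c^n}{dQ_c^n}=e^{cZ_0-c^2/2+o_p(1)},\qquad k=e^{cz_\alpha-c^2/2},\qquad\phi_n^\circ=1\{L_n>k\}.$$
Then
$$E_{Q_c}\big[|\phi_n^\circ-\phi_n|\,|L_n-k|\big]=E_{P_c}(\phi_n^\circ-\phi_n)-kE_{Q_c}(\phi_n^\circ-\phi_n)\le o(1).$$
The limit law of $L_n$ is continuous. Hence $\phi_n-1\{Z_0>z_\alpha\}\to0$ in probability under $Q_c^n$, and by contiguity under every $P_h^n$. So $E_{P_h}\phi_n\to\Phi(h-z_\alpha)$. For $h=10$, this limit is strictly below the right side of (15), which contradicts vanishing loss. ∎

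### 7.6 Proof of Theorem 5

We use a random support. Related constructions appear in Ritov and Bickel (1990) and Compton and Valiant (2025). Draw $y_1,\dots,y_{n^3}$ independently and uniformly from $(0,1)$. Let $F$ be uniform on the points $\pm y_j$, and let $P=F(\cdot-n^{-2})$.

Almost surely, the support $D$ of $P$ is disjoint from $-D$. Every law in the gross error null then gives $D$ mass at most $(1+\varepsilon)/2$. The test that rejects when all observations lie in $D$ has size at most $\{(1+\varepsilon)/2\}^n$ and power 1. So $\beta_\varepsilon^{\rm GE}(P)=1$ for large $n$.

With probability at least $1-1/n$, no index $j$ is sampled twice. After averaging over the $y_j$, the law of the sample is therefore within $2/n$ in total variation of that of an i.i.d. uniform sample on $(-1,1)$. The latter is a null law, so the average power of $\phi_n$ is at most $\alpha+2/n$. ∎
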